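# Compact Instances for Biobjective Mixed Integer Programming: Every Bounded Frontier, and Every Convex Polygon, from $O(\sqrt n)$ Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for biobjective mixed integer programs can be validated on instances built backwards from a chosen nondominated frontier. We determine, up to a constant factor, how many constraints this takes in the worst case. If the frontier of a bounded biobjective mixed integer linear program has $n$ line segments, contributed by $K$ slices, then it is also the frontier of a program with $O(\sqrt n)$ variables and constraints, only $\lceil\log_2K\rceil$ binary variables, and the same division into slices. Some frontiers with real coordinates need $\Omega(\sqrt n)$ inequalities in every formulation whose LP relaxation is bounded.

The core of the result is the case of one slice: every convex $n$-gon is a projection of a polytope with at most $130\sqrt n$ facets. This improves Shitov's bound of $147n^{2/3}$ and matches the order of the lower bound of Fiorini, Rothvoß and Tiwary. The worst-case extension complexity of convex $n$-gons is therefore $\Theta(\sqrt n)$.

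**Keywords:** multiobjective, integer programming, instance generation, extended formulations, nonnegative rank

## 1 Introduction

The solution of a biobjective optimization problem is its *nondominated frontier (NDF)*: the set of attainable objective vectors that cannot be improved in one objective without loss in the other. For a *biobjective mixed integer linear program (BOMIP)*, each choice of the integer variables leaves a biobjective linear program (LP), whose frontier is a convex chain called a *slice*. The NDF is made of pieces of slices, and may include isolated points, gaps, and segments with open ends. Exact algorithms for computing it include those of Boland et al. (2015) and Soylu and Yıldız (2016), and the Boxed Line Method of Perini et al. (2020).

Perini et al. observe that numerical tolerances make the output of such algorithms hard to check. They therefore "reverse engineer" test instances: polygons are drawn in criterion space, and a BOMIP is written down that has them as the images of its slice problems. Their formulation uses one binary variable for each polygon and one constraint for each side, so its size is linear in the size of the drawing. This raises a basic question about BOMIPs: how large must a program be in order to have a prescribed frontier?

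The difficulty lies in slices with many segments, which are typical of the standard benchmark instances. Integer variables cannot help to describe a single slice. With one slice, the question is how few inequalities an LP needs in order to project onto a given convex $n$-gon. This number is the *extension complexity* of the polygon, and it equals the nonnegative rank of the polygon's slack matrix (Yannakakis 1991).

Regular polygons need only $O(\log n)$ inequalities (Ben-Tal and Nemirovski 2001, Fiorini et al. 2012). Fiorini et al. (2012) show that generic polygons need at least $\sqrt{2n}$, and Padrol (2016) improves the constant. For arbitrary polygons, the trivial upper bound $n$ was lowered to $\lceil 6n/7\rceil$ by Shitov (2014) and by Padrol and Pfeifle (2015). The best general bound known to us is $147n^{2/3}$ (Shitov 2020). Kwan et al. (2022) obtain $24\sqrt n$ when all vertices lie on a circle.

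The contributions of this paper are as follows.

1. We prove that every convex $n$-gon has extension complexity at most $130\sqrt n$. More generally, for every integer $\kappa\ge1$, it can be described by at most $130\sqrt{\kappa n}$ inequalities with at most $65\sqrt{n/\kappa}$ auxiliary variables (Theorem 1).
2. We deduce that every nonnegative $m\times n$ matrix of rank three has nonnegative rank at most $130\sqrt{\min\{m,n\}}$ (Corollary 1). This gives the order of growth in a question that goes back to Beasley and Laffey (2009).
3. We show that any $K$ bounded convex polygons, with $n$ vertices in total, are the slice images of a BOMIP with $\lceil\log_2K\rceil$ binary variables and at most $390\sqrt n$ variables and constraints (Theorem 2). Hence every bounded BOMIP has the same frontier as one whose size is of the order of the square root of the number of frontier segments (Corollary 2).
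4. We show that, for generic real coordinates and formulations with a bounded LP relaxation, these sizes are optimal up to a constant factor, however many integer variables are used (Theorem 3).

Our method lets distant parts of a polygon share the same auxiliary variables. That mechanism comes from Shitov (2020) and Kwan et al. (2022), and Section 3.2 restates it as an explicit formulation. Kwan et al. reduce its validity to an inequality between products of slacks, which they verify using the geometry of the circle. The new step is Section 3.3. There we show that, in *every* convex polygon, a constant fraction of any long list of disjoint arcs satisfies this inequality.

Section 2 fixes notation. Section 3 treats one slice, and Section 4 treats many. Section 5 gives the lower bound, and Section 6 discusses implementation.

## 2 Definitions

A BOMIP is a problem
$$\min_{x\in\mathbb X}\ z(x):=(z_1(x),z_2(x)),$$
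where $z$ is linear and $\mathbb X$ is defined by linear equations and inequalities, together with integrality of some variables. Coefficients are real, and $\mathbb X$ is assumed nonempty and bounded. Variable bounds, including those of binary variables, are counted as inequalities.

A point $p$ *dominates* $p'$ if $p\le p'$ and $p\ne p'$. The NDF, $\mathcal N$, consists of the points of $z(\mathbb X)$ that no point of $z(\mathbb X)$ dominates. By compactness, $z(\mathbb X)\subseteq\mathcal N+\mathbb R^2_+$.

A *polygon* is the convex hull of a finite nonempty subset of $\mathbb R^2$. An *$n$-gon* is a two-dimensional polygon with $n$ vertices. Fixing the integer variables at feasible values leaves a polytope, whose image under $z$ is a polygon that we call a *slice image*. The intersection of a slice image with $\mathcal N$ is a finite union of maximal segments, which may be single points or have open ends. Following Perini et al. (2020), we call these *nondominated line segments (NLSs)* and count them slice by slice.

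We work in homogeneous coordinates. For $p\in\mathbb R^2$, let $\hat p=(p,1)\in\mathbb R^3$. An affine function $\varphi$ on $\mathbb R^2$ is identified with the linear function on $\mathbb R^3$ that satisfies $\varphi(\hat p)=\varphi(p)$. For a polygon $P$, let
$$\operatorname{cone}(P)=\{\tau\hat p:\ \tau\ge0,\ p\in P\}.$$
For an $n$-gon, this cone is defined by the $n$ homogenized edge inequalities.

A *lift* of $P$ is a system of homogeneous linear inequalities in $u\in\mathbb R^3$ and *auxiliary variables* $\xi$ with two properties: its projection onto $u$ is $\operatorname{cone}(P)$, and $\xi$ is bounded whenever $u$ is bounded. Substituting $u=(z,1)$ in a lift gives a polytope that projects onto $P$.

## 3 Basic Method

The basic method constructs a lift of an $n$-gon $P$. After initialization, an outer loop repeatedly replaces a constant fraction of the edge inequalities by a much smaller system. A selection subroutine decides which edges are replaced.

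### 3.1 Initialization

Let $\varphi_1\ge0$, $\varphi_0\ge0$ and $\varphi_2\ge0$ be the inequalities of three consecutive edges of $P$. These linear functions are independent, so the map
$$u\mapsto\big(\varphi_1(u)-\varphi_2(u),\ -\varphi_0(u),\ \varphi_0(u)+\varphi_1(u)+\varphi_2(u)\big)$$
is invertible. It takes $\operatorname{cone}(P)$ to the cone of an $n$-gon that lies in the triangle with corners $(-1,0)$, $(1,0)$ and $(0,-1)$, and has the top side of that triangle as an edge.

An invertible linear change of $u$ does not affect the size of a lift. We may therefore assume that $P$ is in *standard position*: it is the convex hull of the graph of a convex piecewise linear function $f$ on $[-1,1]$ with $f(\pm1)=0$.

List the edges and the interior vertices of the graph from left to right:
$$e_1,\ v_1,\ e_2,\ v_2,\ \dots,\ v_{n-2},\ e_{n-1}.\tag{1}$$
Each element receives a positive *weight*. The weight $\beta(e)$ of an edge is its horizontal width. The weight $\alpha(v)$ of a vertex is the increase in slope at $v$.

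Let $\ell_e(p)$ be the signed vertical height of $p$ above the line through $e$. The *slack* of vertex $v$ in edge $e$ is $S(v,e):=\ell_e(v)$, and it is positive unless $v$ is an endpoint of $e$.

Consider the *walk* from $v$ to $e$ along (1), which may go left or right. Each edge $e'$ passed on the way contributes to $S(v,e)$ its width times the absolute difference between the slopes of $e'$ and $e$. That difference is the total weight of the vertices between $e'$ and $e$. Hence
$$S(v,e)=\sum\beta(e')\,\alpha(v'),\tag{2}$$
where the sum is over all edges $e'$ and vertices $v'$ strictly between $v$ and $e$ such that *the walk meets $e'$ before $v'$*.

### 3.2 Outer Loop

A *block* of size $b\ge3$ is an interval of (1) consisting of $b$ consecutive edges and the $b-1$ vertices between them. We use only blocks that avoid $e_1$ and $e_{n-1}$.

Disjoint blocks $B_1,\dots,B_g$ are *compatible* if the following holds. For all distinct indices $k_1,\dots,k_s$, and every choice of a vertex $v^{k}$ and an edge $e^{k}$ in each corresponding block $B_k$,
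$$\prod_{i=1}^s S(v^{k_i},e^{k_{i+1}})\ \ge\ \prod_{i=1}^s S(v^{k_i},e^{k_i}),\qquad\text{where }k_{s+1}:=k_1.\tag{3}$$

An iteration of the outer loop takes $g$ compatible blocks of size $b$. It replaces their $gb$ edge inequalities by three inequalities for each block, together with $b-1$ nonnegative variables that all the blocks share. The two lemmas below justify this step. Both adapt arguments of Shitov (2020) and Kwan et al. (2022).

For a block $B$, let $\ell_B^-$ and $\ell_B^+$ be the functions $\ell_e$ of its first and last edges. Let $\chi_B$ be the signed vertical height above the line joining the left end of its first edge to the right end of its last edge. By convexity, $\chi_B\le0$ at the vertices in $B$, and $\chi_B\ge0$ at all other vertices of $P$.

**Lemma 1.** *If $y\in\mathbb R^3$ satisfies $\ell_B^-(y)\ge0$, $\ell_B^+(y)\ge0$ and $\chi_B(y)\ge0$, then $\ell_e(y)\ge0$ for every edge $e$ in $B$.*

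*Proof of Lemma 1.* Let $p$ and $q$ be the left and right ends used to define $\chi_B$. Let $c$ be the point where the lines through the first and last edges meet. Then $\chi_B(c)<0$, so $\hat p,\hat q,\hat c$ is a basis of $\mathbb R^3$. Write $y=\lambda\hat p+\mu\hat q-\nu\hat c$. We have
$$\ell_B^+(y)=\lambda\,\ell_B^+(p),\qquad \ell_B^-(y)=\mu\,\ell_B^-(q),\qquad \chi_B(y)=-\nu\,\chi_B(c).$$
Since $\ell_B^+(p)$ and $\ell_B^-(q)$ are positive, $\lambda,\mu,\nu\ge0$.

Fix a point on an edge $e$ in $B$. To the right of this point, the line through $e$ is on or above the line through the first edge. To the left, it is on or above the line through the last edge. As $c$ lies on both of these lines, $\ell_e(c)\le0$. Therefore
$$\ell_e(y)=\lambda\ell_e(p)+\mu\ell_e(q)-\nu\ell_e(c)\ge0.\qquad■$$

**Lemma 2.** *Let $B_1,\dots,B_g$ be compatible blocks of size $b$, and let $P'$ be obtained from $P$ by dropping the inequalities of their edges. Then $P'$ is an $(n-gb)$-gon in standard position. Any lift of $P'$ becomes a lift of $P$ after adding $b-1$ auxiliary variables and $3g+b-1$ inequalities.*

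*Proof of Lemma 2.* The maximum of the remaining affine pieces of $f$ is a convex function in which each of those pieces still appears. It vanishes at $\pm1$, because $e_1$ and $e_{n-1}$ remain. This proves the first claim.

Let $v_{k,1},\dots,v_{k,b-1}$ be the vertices in $B_k$. For each $r$, we first find numbers $\rho_{1,r},\dots,\rho_{g,r}>0$ with
$$\rho_{l,r}\,S(v_{l,r},e)\ \le\ \rho_{k,r}\,S(v_{k,r},e)\qquad\text{for all }k\ne l\text{ and all edges }e\in B_l.\tag{4}$$
Form a directed multigraph on $\{1,\dots,g\}$. For each $k\ne l$ and each $e\in B_l$ with $S(v_{l,r},e)>0$, include an arc from $k$ to $l$ of length
$$\log\big(S(v_{k,r},e)/S(v_{l,r},e)\big).$$
The length is finite, since $v_{k,r}$ is not an endpoint of $e$. By (3), no simple cycle has negative length. Hence there are potentials $\pi$ such that $\pi_l-\pi_k$ is at most the length of every arc from $k$ to $l$. Setting $\rho_{k,r}=\exp(\pi_k)$ gives (4).

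Now introduce variables $\xi_1,\dots,\xi_{b-1}$, and abbreviate
$$y_l:=u-\sum_{r=1}^{b-1}\xi_r\,\rho_{l,r}\,\hat v_{l,r}.$$
Add the inequalities
$$\xi\ge0,\qquad \ell_{B_l}^-(y_l)\ge0,\quad \ell_{B_l}^+(y_l)\ge0,\quad \chi_{B_l}(y_l)\ge0\qquad(l=1,\dots,g).\tag{5}$$

Suppose that $(u,\xi)$ satisfies (5), and let $e\in B_l$. By Lemma 1,
$$\ell_e(u)=\ell_e(y_l)+\sum_r\xi_r\,\rho_{l,r}\,S(v_{l,r},e)\ \ge\ \sum_r\xi_r\,\rho_{l,r}\,S(v_{l,r},e)\ \ge\ 0 .$$
Thus (5) implies every dropped inequality. Since $b\ge3$, each $v_{l,r}$ has positive slack in some edge of $B_l$. The same calculation therefore bounds $\xi$ in terms of $u$.

It remains to show that every $u\in\operatorname{cone}(P)$ extends to a solution of (5). It suffices to consider $u=\hat v$ for a vertex $v$ of $P$. If $v$ is in none of the blocks, take $\xi=0$.

If $v=v_{k,r}$, take $\xi_r=1/\rho_{k,r}$ and set the other new variables to zero. Then $y_k=0$. For $l\ne k$,
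$$y_l=\hat v_{k,r}-\frac{\rho_{l,r}}{\rho_{k,r}}\,\hat v_{l,r}.$$
Here $\ell_{B_l}^\pm(y_l)\ge0$ by (4). Also $\chi_{B_l}(y_l)\ge0$, because $\chi_{B_l}(v_{k,r})\ge0\ge\chi_{B_l}(v_{l,r})$. ■

### 3.3 Block Selection Subroutine

We now need many compatible blocks. One might hope that, if blocks are far enough apart, every slack between two blocks exceeds the slacks within them. This is false.

**Example 1.** Let $\beta(e_i)=2^{-i}$ and $\alpha(v_i)=2^i$, up to scaling. By (2), a rightward walk that passes $t\geq1$ edges has slack at least $2^{t-1}$, whereas a leftward walk that passes $t$ edges has slack at most $t$. So a slack within a block of size $b$ can be $2^{b-3}$ or more, while every leftward slack in the whole polygon is less than $n$.

The subroutine instead selects blocks by comparing them with a few of their neighbors. Write $\alpha(B)$ and $\beta(B)$ for the total vertex weight and total edge weight of a block $B$. A *window* is a group of 37 consecutive blocks in a left-to-right list of disjoint blocks. We look for the following patterns within a window, where $<$ denotes left-to-right order.

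- **Pattern I.** Three blocks $B<B'<B''$ along which both $\alpha$ and $\beta$ are nondecreasing.
- **Pattern II.** Four blocks $B^\circ<B<B'<B''$ along which $\alpha$ is nondecreasing and $\beta$ is nonincreasing, and for which $\alpha(B)\beta(B)\le\alpha(B')\beta(B')$.

In either pattern, $B$ is the *selected* block. We also allow the patterns obtained by reversing left and right, by exchanging $\alpha$ and $\beta$, or by doing both. Pattern I has two versions and Pattern II has four, which gives six *types* in all.

**Lemma 3.** *Every window contains a pattern of one of the six types.*

*Proof of Lemma 3.* We use Seidenberg's (1959) argument for the theorem of Erdős and Szekeres (1935). There are four kinds of monotone subsequence of the window, according to whether each of $\alpha$ and $\beta$ is nondecreasing or nonincreasing. Label each block with the lengths of the longest subsequences of the four kinds that end at it.

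Any two blocks form a subsequence of at least one kind, and the later block has the larger length for that kind. The 37 labels are therefore distinct. Since $37>2\cdot2\cdot3\cdot3$, one of two things happens.

First, there may be three blocks along which $\alpha$ and $\beta$ are monotone in the same direction. These form Pattern I or its reversal.

Otherwise, there are four blocks $B_1<B_2<B_3<B_4$ along which $\alpha$ and $\beta$ are monotone in opposite directions. Up to exchange, $\alpha$ is nondecreasing and $\beta$ is nonincreasing. If $\alpha(B_2)\beta(B_2)\le\alpha(B_3)\beta(B_3)$, this is Pattern II. If not, it is Pattern II after both reversal and exchange. ■

The subroutine takes $222g$ disjoint blocks and groups them, in order, into $6g$ windows. It finds a pattern in each window. Some type occurs at least $g$ times, and the subroutine returns the selected blocks of $g$ patterns of that type.

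The weights in different windows are unrelated, so it is not evident that these blocks are compatible. The proof rests on the following inequality.

**Lemma 4.** *Let $d_1,\dots,d_t>0$, and let each index be marked either "forward" or "backward". For indices $k$ and $l$, let $J(k,l)$ consist of*

- *all $j$ with $\min\{k,l\}\le j<\max\{k,l\}$,*
- *the index $l$, if $l$ is forward, and*
- *the index $k$, if $k$ is backward.*

*Put $D(k,l)=\max\{d_j:j\in J(k,l)\}$. Then, for all distinct $k_1,\dots,k_s$, with $k_{s+1}:=k_1$,*
$$\prod_{i=1}^sD(k_i,k_{i+1})\ \ge\ \prod_{i=1}^s d_{k_i}.$$

*Proof of Lemma 4.* We use induction on $s$. The case $s=1$ holds because $J(k,k)=\{k\}$.

For $s\ge2$, let $j$ be a member of the cycle with the least value $d_j$. Let $k$ and $l$ be its predecessor and successor, which may coincide. Since $\min\{k,j\}\in J(k,j)$, we have $D(k,j)\ge d_j$. Likewise $D(j,l)\ge d_j$.

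Directly from the definition, $J(k,l)\subseteq J(k,j)\cup J(j,l)$. So one of $D(k,j)$ and $D(j,l)$ is at least $D(k,l)$, and
$$D(k,j)\,D(j,l)\ \ge\ d_j\,D(k,l).$$
Apply the inductive hypothesis to the cycle with $j$ removed. ■

**Lemma 5.** *Blocks selected from different windows by patterns of the same type are compatible.*

*Proof of Lemma 5.* We use only formula (2) and the fact that blocks are disjoint intervals of (1) with positive $\alpha$ and $\beta$. Reversing (1) leaves $S$ unchanged. Exchanging the roles of vertices and edges transposes $S$, which only reverses the cycles in (3). It is therefore enough to treat Patterns I and II as stated.

Fix an instance of (3), and number the blocks that occur in it $B_1,\dots,B_s$ from left to right. Write $B_j^\circ,B_j',B_j''$ for the other blocks in the pattern of $B_j$. We may assume that every $S(v^j,e^j)$ is positive, since otherwise (3) is trivial. Mark $j$ *forward* if $v^j$ is to the left of $e^j$, and *backward* otherwise.

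We will choose numbers $\gamma_j>0$, set $d_j=S(v^j,e^j)/\gamma_j$, and prove that
$$S(v^k,e^l)\ \ge\ \gamma_k\,d_j\qquad\text{for all }k\ne l\text{ and all }j\in J(k,l).\tag{6}$$
For $s\ge2$, Lemma 4 then bounds the left side of (3) below by $\prod_j\gamma_jd_j$, which is its right side. The case $s=1$ is trivial.

There are three cases in (6):

- (a) $\min\{k,l\}\le j<\max\{k,l\}$;
- (b) $j=l>k$, and $l$ is forward;
- (c) $j=k>l$, and $k$ is backward.

In case (c), the walk from $v^k$ to $e^l$ begins with the walk from $v^k$ to $e^k$. Hence $S(v^k,e^l)\ge S(v^k,e^k)=\gamma_kd_k$, whatever $\gamma_k$ is.

In case (a), the walk has one end in or to the left of $B_j$, and the other end in a later window than $B_j$. It therefore passes all of $B_j'$ and all of $B_j''$.

We also note from (2) that
$$S(v^j,e^j)\le\alpha(B_j)\,\beta(B_j).\tag{7}$$

*Pattern I.* Take $\gamma_j=1$ for all $j$.

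In case (a), the slack $S(v^k,e^l)$ is at least $\beta(B_j')\alpha(B_j'')$ if the walk goes right, and at least $\beta(B_j'')\alpha(B_j')$ if it goes left. Both products are at least $\alpha(B_j)\beta(B_j)\ge d_j$.

In case (b), the walk ends with the walk from $v^l$ to $e^l$. Hence $S(v^k,e^l)\ge S(v^l,e^l)=d_l$.

*Pattern II.* If $j$ is forward, let $I_j$ be the part of (1) strictly between $v^j$ and $e^j$, and take $\gamma_j=\beta(I_j)$. By (2), $0<S(v^j,e^j)\le\beta(I_j)\alpha(I_j)$. Thus $\gamma_j>0$ and
$$d_j\le\alpha(I_j)\le\alpha(B_j)\le\alpha(B_j'').\tag{8}$$
If $j$ is backward, take $\gamma_j=\beta(B_j')$. By (7) and the definition of the pattern,
$$d_j\le\frac{\alpha(B_j)\,\beta(B_j)}{\beta(B_j')}\le\alpha(B_j')\le\alpha(B_j'').\tag{9}$$
In both cases, $\gamma_j\le\beta(B_j)\le\beta(B_j^\circ)$.

For $k\ne l$, we claim that the walk from $v^k$ to $e^l$ passes edges of total weight at least $\gamma_k$ before it reaches $B_k''$ or leaves the window of $B_k$. Indeed:

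- if it goes left, it passes $B_k^\circ$;
- if it goes right and $k$ is forward, it passes $I_k$;
- if it goes right and $k$ is backward, it passes $B_k'$.

In case (a), the walk passes $B_j''$ after these edges. By (2), (8) and (9),
$$S(v^k,e^l)\ge\gamma_k\,\alpha(B_j'')\ge\gamma_k\,d_j.$$
In case (b), it passes $I_l$ after these edges. By (2) and (8),
$$S(v^k,e^l)\ge\gamma_k\,\alpha(I_l)\ge\gamma_k\,d_l.$$
This proves (6) for both patterns. ■

### 3.4 Complexity of the Basic Method

The block size determines the number of auxiliary variables, and the number of blocks determines the number of further inequalities. A parameter $\kappa$ sets the balance between them.

**Theorem 1.** *For every integer $\kappa\ge1$, every convex $n$-gon has a lift with at most $130\sqrt{\kappa n}$ inequalities and at most $65\sqrt{n/\kappa}$ auxiliary variables. In particular, every convex $n$-gon is a projection of a polytope with at most $130\sqrt n$ facets.*

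*Proof of Theorem 1.* We use induction on $n$. If $n\le16900\kappa$, then $n\le130\sqrt{\kappa n}$, and the edge inequalities themselves form the required lift.

Otherwise, put $P$ in standard position and set
$$h=\left\lfloor\sqrt{\frac{n-3}{666\kappa}}\right\rfloor,\qquad b=3h,\qquad g=\kappa h.$$
Then $h\ge5$, and so
$$n<666\kappa(h+1)^2+3\le667\kappa\,(6h/5)^2\le31^2\kappa h^2.\tag{10}$$

Since $222gb=666\kappa h^2\le n-3$, the edges $e_2,\dots,e_{n-2}$ accommodate $222g$ disjoint blocks of size $b$. By Lemmas 3 and 5, the subroutine returns $g$ compatible blocks.

Lemma 2 now reduces $P$ to a polygon with $n'=n-3\kappa h^2$ edges. The cost is at most $3\kappa h+3h\le6\kappa h$ inequalities and at most $3h$ auxiliary variables. By (10),
$$\sqrt n-\sqrt{n'}\ \ge\ \frac{3\kappa h^2}{2\sqrt n}\ \ge\ \frac{3h\sqrt\kappa}{62}.$$
It follows that
$$130\sqrt{\kappa n}-130\sqrt{\kappa n'}\ge6\kappa h\qquad\text{and}\qquad 65\sqrt{n/\kappa}-65\sqrt{n'/\kappa}\ge3h.$$
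The inductive hypothesis completes the proof of the first statement. For the second, take $\kappa=1$ and $u=(z,1)$. ■

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. The standard argument of Yannakakis (1991) translates Theorem 1 into this language.

**Corollary 1.** *Every nonnegative $m\times n$ matrix of rank three has nonnegative rank at most $130\sqrt{\min\{m,n\}}$.*

*Proof of Corollary 1.* Assume $m\le n$. Write the matrix as $\Phi U$, where $\Phi$ has three columns and $U$ has three rows. Both factors have rank three. The cone $\{u:\Phi u\ge0\}$ contains the columns $u_j$ of $U$, so it is pointed and three-dimensional. It is thus linearly isomorphic to the cone of a polygon with at most $m$ edges.

By Theorem 1, this cone is the projection of a system $Au+A'\xi\ge0$ with at most $130\sqrt m$ rows. Choose $\xi_j$ with $s_j:=Au_j+A'\xi_j\ge0$. By Farkas' lemma, each row $\Phi_i$ satisfies $(\Phi_i,0)=\lambda_i^T(A,A')$ for some $\lambda_i\ge0$. Then $\Phi_iu_j=\lambda_i^Ts_j$, which is the required factorization. ■

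The slack matrices of generic polygons show that the order of this bound is optimal (Fiorini et al. 2012).

## 4 Mixed Integer Method

Now let $Y_0,\dots,Y_{K-1}$ be polygons with $n$ vertices in total. They may overlap, and they may be segments or points. Lifting each one separately could take on the order of $\sqrt{Kn}$ inequalities. We avoid this by lifting a single *master polygon* that contains a copy of every $Y_k$. The binary variables choose a copy and map it back to its place.

### 4.1 Master Polygon

Let $p_k=(k/K,\,k^2/K^2)$ for $k=0,\dots,K$. For $k<K$, let $\Delta_k\subseteq[0,1]^2$ be the triangle bounded by the chord $p_kp_{k+1}$ and the tangents to the parabola $z_2=z_1^2$ at its ends.

For each $k$, choose a two-dimensional polygon $Y_k'\subseteq\Delta_k$ that has this chord as an edge, and a linear map $T_k$ on $\mathbb R^3$ with
$$T_k\big(\operatorname{cone}(Y_k')\big)=\operatorname{cone}(Y_k).$$
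If $Y_k$ is two-dimensional, apply the map of Section 3.1, followed by an affine map of the triangle onto $\Delta_k$ that sends its top side to the chord. Let $T_k$ be the inverse of this composition. If $Y_k$ is a segment or a point, take $Y_k'=\Delta_k$, and let $T_k$ send its three homogenized vertices onto those of $Y_k$.

In either case, $(T_k\hat v)_3>0$ at every vertex $v$ of $Y_k'$. After scaling $T_k$, we may assume that
$$(T_ku)_3\ge u_3\qquad\text{for all }u\in\operatorname{cone}(Y_k').\tag{11}$$

The lower boundary of $Y_k'$ runs from $p_k$ to $p_{k+1}$ with slopes in $[2k/K,\,2(k+1)/K]$. These boundaries therefore join into the graph of a convex function. Its convex hull is the master polygon $P$, which has at most $3n$ vertices.

Let $\chi_k$ be the signed vertical height above the line through $p_k$ and $p_{k+1}$. Outside the interval $[k/K,(k+1)/K]$, the graph lies strictly above this line. Hence
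$$\operatorname{cone}(Y_k')=\{u\in\operatorname{cone}(P):\chi_k(u)\le0\}.$$
Together with (11) and $P\subseteq[0,1]^2$, this shows that $z\in Y_k$ if and only if there is a $u$ with
$$u\in\operatorname{cone}(P)\cap[0,1]^3,\qquad \chi_k(u)\le0,\qquad T_ku=\hat z.\tag{12}$$
Write the last two conditions as seven inequalities, $G_ku\le a(z)$. The affine map $a$ does not depend on $k$.

### 4.2 Slice Selection

Let $L=\lceil\log_2K\rceil$, $L'=\lceil L/2\rceil$ and $L''=\lfloor L/2\rfloor$. We use binary variables $y=(y',y'')\in\{0,1\}^{L'}\times\{0,1\}^{L''}$. Identify each $k<2^L$ with its string of binary digits, split in the same way as $k=(i,j)$. Set $G_k=0$ for $k\ge K$.

The matrices $G_{(i,j)}$ form a table with $O(\sqrt K)$ rows and columns. We choose the column by the logarithmic disaggregated formulation (see Vielma et al. 2010). We choose the row by big-$M$ constraints, as in Perini et al. (2020).

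Let $Y=\operatorname{conv}\bigcup_kY_k$. Choose $M\ge0$ that bounds every entry of $G_ku-a(z)$ from above, for all $k$, all $u\in[0,1]^3$ and all $z\in Y$. For a fixed string $i$, let
$$\delta(y',i)=\sum_{s:\,i_s=0}y'_s+\sum_{s:\,i_s=1}(1-y'_s).$$
This affine function is the Hamming distance to $i$ when $y'$ is binary. Introduce $u^j\in\mathbb R^3$ for each $j\in\{0,1\}^{L''}$, and let $u$ abbreviate $\sum_ju^j$. The BOMIP is

$$
\begin{aligned}
\text{minimize}\quad&(z_1,z_2)\\
\text{s.t.}\quad& u\in\operatorname{cone}(P),\qquad z\in Y, &&&&(13)\\
& u\le\mathbf 1,\qquad u^j\ge0 &&\forall j, &&(14)\\
& \sum_{j:\,j_s=1}u^j\le y''_s\,\mathbf 1,\qquad \sum_{j:\,j_s=0}u^j\le(1-y''_s)\,\mathbf 1 &&\forall s=1,\dots,L'', &&(15)\\
& \sum_jG_{(i,j)}u^j\le a(z)+M\,\delta(y',i)\,\mathbf 1 &&\forall i, &&(16)\\
& \sum_{s=1}^L2^{s-1}y_s\le K-1,\qquad y\in\{0,1\}^L. &&&&(17)
\end{aligned}
$$

Both memberships in (13) are expressed by the lifts of Theorem 1 with $\kappa=1$. If $Y$ is a segment or a point, four inequalities describe it directly.

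### 4.3 Complexity of the Mixed Integer Method

**Theorem 2.** *Let $Y_0,\dots,Y_{K-1}$ be polygons with $n$ vertices in total. There is a BOMIP with the following properties.*

1. *Its integer variables are $\lceil\log_2K\rceil$ binary variables. They have exactly $K$ feasible values, whose slice images are $Y_0,\dots,Y_{K-1}$.*
2. *Its LP relaxation is bounded and has image $\operatorname{conv}\bigcup_kY_k$.*
3. *It has no equations, at most $390\sqrt n$ inequalities, and fewer variables than inequalities.*

*Proof of Theorem 2 (1).* By (17), $y$ encodes some $k=(i,j)<K$. Constraints (14) and (15) say precisely that $u^j=u\in[0,1]^3$ and that all the other copies vanish. Row $i$ of (16) then reads $G_ku\le a(z)$, and the other rows hold by the choice of $M$. What remains is (12) together with $z\in Y$. The slice image is therefore $Y_k$. ■

*Proof of Theorem 2 (2).* The variables $y$, $u^j$ and $z$ are bounded by the relaxation of (17), by (14), and by (13), respectively. The auxiliary variables are then bounded by the definition of a lift. The image of the relaxation is convex, contains every $Y_k$, and lies in $Y$ by (13). ■

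*Proof of Theorem 2 (3).* The two lifts use at most $130\sqrt{3n}+130\sqrt n\le356\sqrt n$ inequalities. Constraints (14)–(17) contribute
$$3+3\cdot2^{L''}+6L''+7\cdot2^{L'}+1+2L.$$
We have $2L''\le L\le2L'\le2^{L'}\le2\sqrt K$. This contribution is therefore at most
$$15\cdot2^{L'}+4\le34\sqrt K\le34\sqrt n.$$
Finally, a nonempty bounded polyhedron described only by inequalities has more inequalities than variables. ■

**Corollary 2.** *Suppose that a BOMIP with a nonempty bounded feasible set has an NDF with $n$ NLSs, contributed by $K$ slices. Then the same NDF, with the same division into slices, is attained by a BOMIP with $\lceil\log_2K\rceil$ binary variables, no other integer variables, at most $552\sqrt n$ constraints, and at most $552\sqrt n$ variables.*

*Proof of Corollary 2.* Let $Z_0,\dots,Z_{K-1}$ be the slice images that meet $\mathcal N$. Let $Y_k$ be the convex hull of the closure of $Z_k\cap\mathcal N$. These polygons have at most $2n$ vertices in total.

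Since $Z_k\cap\mathcal N\subseteq Y_k\subseteq Z_k$, we have $Y_k\cap\mathcal N=Z_k\cap\mathcal N$ and
$$\mathcal N\subseteq\bigcup_kY_k\subseteq\mathcal N+\mathbb R^2_+.$$
So the nondominated set of $\bigcup_kY_k$ is $\mathcal N$. Apply Theorem 2, noting that $390\sqrt2<552$. ■

## 5 Lower Bound

At least $\lceil\log_2K\rceil$ binary variables are needed to index $K$ slices. We now show that the number of inequalities is also of the right order. This remains so if only the frontier is prescribed, and if equations and general integer variables are free. The proof extends the transcendence argument of Fiorini et al. (2012) to mixed integer programs.

**Theorem 3.** *Let $n_0,\dots,n_{K-1}$ be positive integers with sum $n$. There are polygons $Y_k$ with $n_k$ vertices, whose union has a nondominated set $\mathcal N$ consisting of at most $n$ segments, such that the following holds. If a BOMIP has NDF $\mathcal N$, has $q$ inequalities, and has a bounded LP relaxation of dimension $d$, then*
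$$(q+2)(d+1)\ge2n.$$
*In particular, $q\ge\sqrt{2n}-2$.*

*Proof of Theorem 3.* In the open square $Q_k=(k,k+1)\times(-k-1,-k)$, choose $n_k$ points that form a strictly decreasing, strictly convex chain. Let $Y_k$ be their convex hull. These conditions are open, so we may take all $2n$ coordinates to be algebraically independent over $\mathbb Q$. No point of one square dominates a point of another, so $\mathcal N$ is the union of the chains.

Consider a BOMIP with NDF $\mathcal N$, and let $p\in Q_k$ be one of the chosen points. It belongs to some slice image $Z$. Since $Z\subseteq\mathcal N+\mathbb R^2_+$, we have $Z\cap Q_k\subseteq Y_k+\mathbb R^2_+$. The point $p$ is extreme in $Y_k+\mathbb R^2_+$, so it is a vertex of $Z$. It is therefore the image of a vertex of the corresponding slice polytope in decision space.

Let $\Lambda$ be the affine hull of $\mathbb X$, which has dimension at most $d$. We choose some of the decision variables as coordinates on $\Lambda$. First take a maximal set of integer variables that satisfy no nontrivial affine relation on $\Lambda$. Then complete this set with continuous variables. On $\Lambda$, the chosen integer variables determine all the other integer variables, and all equations of the BOMIP hold identically.

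In these coordinates, the $q$ inequalities and the two objectives have at most $(q+2)(d+1)$ coefficients, including constant terms. Let $F$ be the field that these generate over $\mathbb Q$. Each slice polytope is obtained from the $q$ inequalities by fixing the chosen integer coordinates at integer values. By Cramer's rule, its vertices and their images have coordinates in $F$.

Thus $F$ contains $2n$ algebraically independent numbers, and so it cannot be generated by fewer than $2n$ elements. This gives the first inequality. Boundedness implies $d\le q$, which gives the second. ■

For $K=1$, this also shows that the trade-off in Theorem 1 is optimal up to a constant factor for $1\le\kappa\le n$. With $O(\sqrt{n/\kappa})$ variables, a generic $n$-gon needs $\Omega(\sqrt{\kappa n})$ inequalities.

## 6 Implementation Issues

For rational input, both methods run in polynomial time in exact arithmetic. Every polygon met by the outer loop is defined by a subset of the initial edge inequalities, so encoding lengths do not accumulate from one iteration to the next. The numbers $\rho_{k,r}$ can be computed by the Bellman–Ford algorithm in multiplicative form. Each is then a product of fewer than $g$ ratios of slacks.

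The results concern numbers of variables and constraints. The constraint matrices are dense, with $O(n)$ nonzeros, and their coefficients may vary widely in magnitude. The constants have not been optimized: Theorem 1 improves on the plain edge description only when $n>16900$. We make no claim that the formulations are easier for floating-point solvers.

The compatibility proof depends on the linear order (1) of the boundary. It therefore says nothing about three or more objectives, where we do not know the worst-case size needed to realize a prescribed frontier.
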